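# Planar Pose Graph Estimation without Drift: The Cramér–Rao Bound Is Attainable at Fixed Noise, but Not by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pose graph optimization (PGO) solvers compute a maximum likelihood estimate, in the expectation that a correct noise model and a global minimizer give the most accurate map. We show that this fails on large graphs, and we determine the accuracy that is possible. Consider an $n\times n$ grid of planar poses with correlated Lie-algebra Gaussian noise of a fixed small level $\sigma$. For almost every covariance, all global minimizers of the correctly weighted objective are sheared, and their trajectory error has order $\sigma^2n$. The Cramér–Rao bound has order $\sigma\sqrt{\log n}$. We give a polynomial-time algorithm that attains this bound within a factor $1+\varepsilon$, for anisotropic covariances that may vary from edge to edge, and we prove a matching minimax lower bound. The admissible noise level does not depend on $n$.

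## I. Introduction

PGO reconstructs a set of poses from noisy relative measurements. Its theory has concentrated on minimizing a nonconvex objective. SE-Sync [2] certifies global minimizers under isotropic noise, and Ding et al. [3] give a priori conditions for global optimality. Warke et al. [1] adopt the correlated Lie-theoretic noise model of [4] and study convergence to stationary points. They report gains in accuracy that increase with the size of the graph.

However, minimizing the objective need not produce an accurate map. The usual case for maximum likelihood fixes the number of unknowns and lets the noise vanish. A robot has a fixed sensor and a growing map, so a bias of order $\sigma^2$ per edge can accumulate. Correcting it to any finite order in $\sigma$ can still leave a drift proportional to the size of the map.

We therefore study accuracy at fixed noise. Our contributions are:

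- We give an algorithm whose mean squared trajectory error is at most $1+\varepsilon$ times the Cramér–Rao bound on arbitrarily large grids (Theorem 1).
- We prove that no estimator achieves less than $1-\varepsilon$ times that bound in the worst case (Theorem 2).
- We prove that the objective of [1], even when minimized globally, loses a factor of order $\sigma^2n^2/\log n$ in squared error (Theorem 3).

The closest works are [5]–[8]. Barooah and Hespanha [5] obtain logarithmic variance in planar networks with *linear* measurements, which corresponds to known headings. Knuth and Barooah [6] analyze bias along a path without loop closures. Abbe et al. [7] show that rotation measurements alone cannot synchronize the planar grid at fixed noise. We borrow their use of debiased products along paths. Gao and Zhang [8] find exact minimax risks for rotation synchronization on random graphs of growing degree. To our knowledge, even the order of the optimal error at fixed noise was unknown for pose graphs on grids.

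Bias caused by many nuisance parameters goes back to Neyman and Scott [9]. Our last step combines the linearization of Carlone et al. [10] with classical sample splitting [11]. The main new tool is a recursion that produces *exactly* unbiased estimates whose errors contract from one scale to the next.

Sections II and III set up the problem. Section IV describes the algorithm, Section V proves its optimality, Section VI treats maximum likelihood, and Section VII concludes.

## II. Preliminaries

### A. Planar poses

Identify the plane with $\mathbb C$, with imaginary unit $\mathbf i$. Inner products are real. A pose is a pair $x=(q,p)$ of a heading $|q|=1$ and a position, with product $(q,p)(q',p')=(qq',p+qp')$. The exponential map is
$$\operatorname{Exp}(\alpha,\nu)=(e^{\mathbf i\alpha},V(\alpha)\nu),\qquad V(\alpha)=\int_0^1e^{\mathbf it\alpha}dt,$$
and $\operatorname{Log}$ is its inverse for $\alpha\in(-\pi,\pi]$. The dual quaternion logarithm of [1] differs from this one only by a sign, a reordering and a factor $1/2$, so it gives the same family of objectives.

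### B. Pose graph construction

The graph $\mathcal G$ has vertices $\{1,\dots,n\}^2\subset\mathbb C$, and $N=n^2$. Its edges $e=(i,j)$ have $d_e=j-i\in\{1,\mathbf i\}$. Write $\nabla u_e=u_j-u_i$. Functions on a grid are interpolated linearly on its standard triangulation.

The norm $\|\cdot\|$ is the $\ell^2$ norm of a field, and $\|\cdot\|_m$ is the $L^m$ norm of a random variable. A random field $Z$ is *$a$-white* if $\mathbb E\langle c,Z\rangle^2\le a^2\|c\|^2$ for every deterministic $c$.

### C. Standard results

The first three facts hold on any square, with constants independent of its size.

1. **Korn representation** [12]. There is a linear operator $S$ such that $u-S(\operatorname{sym}\nabla u)$ is an infinitesimal rigid motion and $\nabla S$ is bounded on $L^p$ for $1<p<\infty$.
2. **Geometric rigidity** [13]. Every $H^1$ map $\phi$ admits a rotation $R$ with $\int|\nabla\phi-R|^2\le C\int\operatorname{dist}^2(\nabla\phi,SO(2))$.
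3. **Multilevel splitting** [14]. Let $\phi_{k,c}$ be the hat functions of mesh $2^k$ on a dyadic square. Up to a constant, every grid function is $u=\sum t_{k,c}\phi_{k,c}$ with $\sum|t_{k,c}|^2\le C\|\nabla u\|^2$.
4. **Marcinkiewicz–Zygmund inequalities.** Independent centered variables satisfy $\|\sum Z_k\|_m\le C_m(\sum\|Z_k\|_m^2)^{1/2}$ for $m\ge2$. An operator bounded on $\ell^p$ is also bounded on Hilbert-space-valued $\ell^p$.

## III. Problem Formulation

As in [1], we observe
$$z_e=x_i^{-1}x_j\operatorname{Exp}(\eta_e),\qquad \eta_e=(\alpha_e,\nu_e)\sim\mathcal N(0,\sigma^2\Sigma_e),\tag{1}$$
independently over the edges. The covariances are known, with $\Lambda^{-1}I\preceq\Sigma_e\preceq I$ and $\sigma\le1$. Put $\Omega_e=\Sigma_e^{-1}$. Accuracy is measured by the absolute trajectory error after rigid alignment,
$$\operatorname{ATE}^2=\min_{g\in SE(2)}\frac1N\sum_i|\hat p_i-gp_i|^2 .$$
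The unknown poses lie in
$$\mathcal X_\delta=\{x:\ |q_i-1|\le\delta,\ \ |\nabla p_e-d_e|\le\delta\ \text{ for all }i,e\}.$$
Any other known nominal headings reduce to $1$ by rotating the body frames. The tolerance $\delta$ is a constant, so the class allows deformations of order $\delta n$.

For a field $\xi=(\theta,u)$ with values in $\mathbb R\times\mathbb C$, the linearization of (1) at $x_i=(1,i)$ is
$$(A\xi)_e=(\nabla\theta_e,\ \nabla u_e-\mathbf i\theta_id_e).$$
Call $\xi$ *anchored* if $\sum\theta_i=0$ and $\sum u_i=0$. Let $\xi^\circ=(\theta^\circ,u^\circ)$ minimize $\|A\xi-\eta\|_\Omega$ over anchored fields. The Cramér–Rao bound of the linearized model is
$$\mathcal C=N^{-1}\mathbb E\|u^\circ\|^2\asymp\sigma^2\log n.\tag{2}$$
To see the order, note that Korn's inequality $\|\theta\|+\|\nabla u\|\le C\|A\xi\|$ holds for anchored fields (Appendix C). Hence $\operatorname{Cov}(u^\circ)$ is comparable to $\sigma^2$ times the pseudoinverse of the grid Laplacian, whose trace has order $N\log n$.

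**Problem 1.** Determine $\inf_{\hat p}\sup_{x\in\mathcal X_\delta}\mathbb E\operatorname{ATE}^2$ for fixed small $\sigma$ and arbitrarily large $n$.

## IV. Algorithm Description

The algorithm reserves a small fraction of the edges for three independent pilot estimates. It then solves one linear least squares problem on the other edges.

Constants $c,C$ depend only on $\Lambda$. Constants $C_\lambda$ may also depend on a large spacing parameter $\lambda_0$. We assume $\sigma\le\delta\le1$.

### A. Local estimates

An *unbiased estimate* of a quantity $Z$ is a function $[Z]$ of the measurements whose mean is $Z$ for all poses. Its *error* is $\|[Z]-Z\|_m$, for a moment order $m$ fixed below.

**Lemma 1.** *Let $H$ be a connected subgraph. Let each of $f,f'$ be a heading or a difference of positions in $H$. Then $f\bar f'$ has an unbiased estimate from the edges of $H$, with error at most $C(|H|,m)\sigma$.*

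*Proof:* For one edge, write $z_e=(z^r,z^t)$ and define the known constants
$$m_0=\mathbb Ee^{\mathbf i\alpha},\quad m_1=\mathbb EV(\alpha)\nu,\quad m_2=\mathbb Ee^{-\mathbf i\alpha}V(\alpha)\nu,\quad m_3=\mathbb E|V(\alpha)\nu|^2 .$$
By (1), we may take
$$[\bar q_iq_j]=z^r/m_0,\qquad[\bar q_i\nabla p]=z^t-m_1[\bar q_iq_j],$$
$$[\bar q_j\nabla p]=(\overline{z^r}z^t-m_2)/m_0,\qquad[|\nabla p|^2]=|z^t|^2-2\operatorname{Re}(\bar m_1[\bar q_j\nabla p])-m_3 .$$
In general, expand position differences along a spanning tree. Each resulting term factors as $(f\bar q_1)(q_1\bar q_2)\cdots(q_k\bar f')$ over distinct edges. Multiply the independent estimates of the factors. ∎

### B. Pilot layers

Let $B$ be the integer given by Lemma 2. Let $L=B^{K+1}$ be the largest power of $B$ for which $\lambda=n/(L+3)\ge\lambda_0$, so that $\lambda\le B\lambda_0$. Put $n_k=\lfloor(k+2)\lambda\rfloor$ for $-1\le k\le L$. The *hubs* are the vertices $i_t=(n_{t_1},n_{t_2})$, indexed by $t\in\{0,\dots,L-1\}^2$.

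There are three *layers*, with offsets $o=2,5,-2$. In each, the lines with coordinates $n_k+o$ cut out one rectangle around each hub. The *network* of that rectangle consists of:

- the rectangular cycle one step inside its boundary;
- a two-edge path from each corner to this cycle, going east and then north from the southwest corner, with the pattern rotated for the other corners;
- a straight path from the hub to the cycle, going east, north or west for $o=2,5,-2$ respectively.

Each network is connected and contains its hub and its four corners. All the networks are edge-disjoint. Indeed, the layers use different lines, and four networks meeting at a corner use its four different edges.

A *cell of level $k$* is an aligned $B^k\times B^k$ group of rectangles of one layer, together with their hubs and networks.

Choose the world frame in which the vector from the first to the last hub of the bottom row is positive real. This changes $\delta$ by at most a constant factor.

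**Lemma 2.** *Fix $m\ge4$. There are $B$ and $\delta_0$, depending only on $m$, such that the following holds when $\delta+1/\lambda_0\le\delta_0$ and $\sigma$ is small in terms of $m$ and $\lambda_0$. The headings may be arbitrary. Each layer yields estimates $Q_t=q_t(1+X_t)$ and $P_t$ at the hubs such that, with $\rho=B^{-7/8}$:*

*(a) $X_t=\sum_{l=0}^KX_{t,l}$ with $\|X_{t,l}\|_m\le C_\lambda\sigma\rho^l$. For $l<K$, the term $X_{t,l}$ is centered and depends only on the level-$(l+1)$ cell containing $t$.*

*(b) $X_t-\sum_l\zeta_{t,l}$ is $C_\lambda\sigma^2$-white, where the $\zeta_{t,l}$ have the properties in (a) and are constant on cells of level $\max(l-1,0)$.*

*(c) $\|(P_t-P_{t'})-(p_t-p_{t'})\|_m\le C_\lambda\sigma|t-t'|^{1/8}$.*

Appendices A and B give the construction and the proof.

### C. The linear step

The first two layers give a heading and a scale correction at each hub:
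$$Q_t=\tfrac12(Q^1_t+Q^2_t),\qquad S_t=\tfrac12\big(\operatorname{Re}Q_t^1\overline{Q_t^2}-1\big).\tag{3}$$
The third gives a pilot map. Let $\delta'=C\delta$ bound the Lipschitz constant of $i\mapsto p_i-i$. In each real coordinate, set
$$\tilde p_i=i+\min_t\big(P^3_t-i_t+2\delta'|i-i_t|\big).\tag{4}$$
Thus $|\nabla\tilde p-d|\le C\delta$ always holds.

Delete the edges on the lines with coordinates $n_k+o+\{-1,0,1\}$, the paths from hubs to cycles, and the vertices that become isolated. The remaining graph $\mathcal G'$ shares no edge with a layer and omits a fraction $O(1/\lambda)$ of the edges. It contains the hubs, through their south edges. Every deleted band has bounded width and is crossed by all the unreserved lines, so distances in $\mathcal G'$ are at most $C$ times those in $\mathcal G$. Let $i'$ denote a vertex of $\mathcal G'$ nearest to $i$.

Take a shortest-path forest of $\mathcal G'$ rooted at the hubs, and let $t(i)$ be the root of $i$. Let $Q_i$ be $Q_{t(i)}$ times the product of the estimates $[\bar q_kq_l]$ along the path from the root to $i$. For an edge $e=(i,j)$ of $\mathcal G'$ outside the forest, define
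$$Y_e=\Big(\operatorname{Im}\big(Q_i[\bar q_iq_j]-Q_j\big),\ \ Q_i[\bar q_i\nabla p_e]-S_{t(i)}\nabla\tilde p_e\Big).\tag{5}$$
For a forest edge, the first entry is $0$, and the second uses $Q_k[\bar q_k\nabla p_e]$ with $k$ the parent endpoint.

Extend fields from $\mathcal G'$ to $\mathcal G$ by $\theta_i=\theta_{i'}$ and $u_i=u_{i'}+\mathbf i\theta_{i'}(i-i')$. A field on $\mathcal G'$ is anchored if its extension is. On $\mathcal G'$, define
$$(\tilde A\xi)_e=(\nabla\theta_e,\ \nabla u_e-\mathbf i\theta_i\nabla\tilde p_e),\qquad\mathcal S y=\operatorname*{arg\,min}_{\xi\text{ anchored}}\|\tilde A\xi-y\|_\Omega .$$

> **Algorithm 1.**
> 1. Compute the estimates of Lemma 2 on the three layers.
> 2. Form $\tilde p$ and $Y$ from (3)–(5).
> 3. Compute $(\hat\theta,\hat p)=\mathcal SY$ on $\mathcal G'$.
> 4. For each deleted vertex, set $\hat p_i=\hat p_{i'}+Q_{i'}[\bar q_{i'}(p_i-p_{i'})]$, using a shortest path in $\mathcal G$.

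The cost is $O(N\log^3N)$ arithmetic operations and one sparse least squares solve.

## V. Accuracy Analysis

We establish three properties:

1. The least squares step is efficient, and its weights do not concentrate on few edges.
2. The data $Y$ obey the linear model, up to small white noise and one term caused by the pilot map.
3. That term is negligible.

Index the $2N$ real coordinates of $(u_{i'})_{i\in\mathcal G}$ by $v$. For $(\theta,u)=\mathcal Sy$, write coordinate $v$ as $\langle a_v,y\rangle$, and put $W(e)=N^{-1}\sum_v|a_v(e)|^2$. These weights depend only on the third layer.

**Lemma 3.** *There is $r>1$, depending only on $\Lambda$, such that for small $\delta$ and every value of the pilot map,*
$$\|W\|_{\ell^r}\le CN^{1/r-1}\log n,\tag{6}$$
$$\frac{\sigma^2}N\sum_v\|a_v\|_\Sigma^2\le\big(1+C\delta+C\lambda^{-c}+C(\log n)^{-1/2}\big)\,\mathcal C.\tag{7}$$

The proof is in Appendix C. By (6), $\sum_eW(e)\le C\log n$. Hence an input that is $a$-white given the third layer contributes at most $Ca\sqrt{\log n}$ to the root mean squared position error.

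Let $r'$ be the exponent conjugate to $r$, put $m'=\max(4,2r')$, and use Lemma 2 with $m=2m'$. Write $X=(X^1+X^2)/2$ and $h=p-\tilde p$.

**Lemma 4.** *Let $\Delta=\delta+\max_i|q_i-1|$. There is a real random field $\theta$ such that*
$$Y=\tilde A(\theta,p)+\eta+(0,\,X_{t(i)}\nabla h)+Z,\tag{8}$$
*where $Z$ is $C_\lambda\Delta\sigma$-white given the third layer. The vertex average $\bar\theta$ satisfies $\|\bar\theta\|_4\le C_\lambda\sigma n^{-7/8}$.*

*Proof:* Grouping terms by independent cells in Lemma 2(a) gives, for either layer,
$$\|\langle c,X_{\cdot,l}\rangle\|_4\le C_\lambda\sigma(\rho B)^l\|c\|.\tag{9}$$
Condition on the factor of higher level and apply (9) to the other. This shows that $X^1_{\cdot,l}\overline{X^2_{\cdot,k}}$ is $C_\lambda\sigma^2\rho^{l+k}B^{\min(l,k)}$-white. Since $\rho^2B<1$, these bounds are summable. Therefore $S-\operatorname{Re}X=\frac12\operatorname{Re}X^1\overline{X^2}$ is $C_\lambda\sigma^2$-white.

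The field $\zeta_{t(i),l}$ jumps on at most $C_\lambda B^l$ edges per level-$(l+1)$ cell, so its gradient is $C_\lambda\sigma\rho^lB^{l/2}$-white. By Lemma 2(b), $\nabla X$ is $C_\lambda\sigma$-white.

Let $\vartheta_i$ be the signed sum of the $\alpha_e$ along the forest path to $i$. The formulas of Lemma 1 give
$$Q_i[\bar q_i\nabla p_e]=(1+X_{t(i)})\big(\nabla p_e+\mathbf i\vartheta_i\nabla p_e+q_j\nu_e+R_e\big).$$
Here $R_e$ is centered, has size $C_\lambda\sigma^2$, and depends on edges of $\mathcal G'$ within distance $C\lambda$. The same formula holds when $j$ is used as the parent, because $\vartheta_j-\alpha_e=\vartheta_i$ on forest edges. Off the forest, with remainders of the same kind,
$$\bar q_j\big(Q_i[\bar q_iq_j]-Q_j\big)=(1+X_{t(i)})(1+\mathbf i\vartheta_i+\mathbf i\alpha_e+R_e')-(1+X_{t(j)})(1+\mathbf i\vartheta_j+R_e'').$$
A centered field with dependence range $C\lambda$ and size $a$ is $C_\lambda a$-white. Its product with the independent field $X$ is $C_\lambda a\sigma$-white.

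Now set $\theta_i=-\operatorname{Im}X_{t(i)}-\vartheta_i$. Equation (8) follows from $q_j=1+O(\Delta)$, $|\nabla h|\le C\delta$, and the identity
$$X\nabla p-(\operatorname{Re}X)\nabla\tilde p=\mathbf i(\operatorname{Im}X)\nabla\tilde p+X\nabla h .$$
On forest edges, $\nabla\theta+\alpha=0$, as required. The bound on $\bar\theta$ follows from (9) and the finite dependence range of $\vartheta$. ∎

**Lemma 5.** *For all vertices, $\|h_i-h_j\|_{m'}\le C_\lambda\delta(1+|i-j|)^{1/8}$.*

*Proof:* Let $f_t=P^3_t-p_t$, and let $t_0$ be the hub nearest to $i$. By (4) and the definition of $\delta'$,
$$|h_i+f_{t_0}|\le C_\lambda\delta+C\max_t\big(|f_t-f_{t_0}|-\delta'|t-t_0|\big)_+ .$$
Use $(a-b)_+\le a^2/b$ and Lemma 2(c). The $L^{m'}$ norm of the maximum is at most
$$C_\lambda\frac{\sigma^2}{\delta}\Big(\sum_{t\ne t_0}|t-t_0|^{-3m'/4}\Big)^{1/m'}\le C_\lambda\delta .$$
A second use of Lemma 2(c) completes the proof. ∎

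**Lemma 6.** *The input $(0,X_{t(i)}\nabla h)$ contributes at most $C_\lambda\sigma(1+\delta\sqrt{\log n})$ to the root mean squared position error.*

*Proof:* The white remainder in Lemma 2(b) is covered by (6). Consider $\zeta_{\cdot,l}$ from one layer. It takes a constant value $\zeta_D$ on each set $D$ formed by the trees rooted in one cell of level $\max(l-1,0)$. The diameter of $D$ and the size of its edge boundary $\partial D$ are at most $C_\lambda B^l$.

Let $h_D$ be the value of $h$ at a fixed vertex of $D$. Then
$$\zeta_{t(i),l}\nabla h_e=\nabla\Big(\sum_D\zeta_D1_D\,(h-h_D)\Big)_e-\sum_D\zeta_D(\nabla1_D)_e(h_j-h_D).$$
The first term is a gradient, so $\mathcal S$ returns its potential up to a constant. That potential has $L^2$ norm at most $C_\lambda\sigma\rho^lB^{l/8}$ at each vertex. The sum over $l$ is at most $C_\lambda\sigma$.

For the second term, condition on the third layer. Use independence between level-$(l+1)$ cells, and the Cauchy–Schwarz inequality on each boundary. The mean squared contribution is at most
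$$C_\lambda\sigma^2\rho^{2l}B^l\sum_D\sum_{e\in\partial D}W(e)|h_j-h_D|^2 .$$
Although $W$ and $h$ are dependent, (6) holds for every pilot map. Hölder's inequality and Lemma 5 therefore bound the expectation by
$$C_\lambda\sigma^2\rho^{2l}B^l\,\delta^2B^{l/4}\log n=C_\lambda\sigma^2\delta^2B^{-l/2}\log n .$$
Sum the square roots over $l$. ∎

These lemmas give the main result.

**Theorem 1.** *For every $\Lambda$ and $\varepsilon>0$ there are $\lambda_0,\delta_1,n_0$ such that, whenever $\sigma\le\delta\le\delta_1$ and $n\ge n_0$, Algorithm 1 satisfies*
$$\sup_{x\in\mathcal X_\delta}\mathbb E\operatorname{ATE}^2\le(1+\varepsilon)\,\mathcal C .$$
*If the condition on the headings is dropped from $\mathcal X_\delta$, the same algorithm has $\mathbb E\operatorname{ATE}^2\le C_\lambda\sigma^2\log n$.*

*Proof:* Apply $\mathcal S$ to (8). Since $\tilde A(1,\mathbf i\tilde p)=0$, the first term gives, up to translation, the positions
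$$p-\mathbf i\bar\theta\tilde p=e^{-\mathbf i\bar\theta}p+\mathbf i\bar\theta h+O(\bar\theta^2n).$$
By Lemmas 4 and 5, these are within $C_\lambda\sigma$ of a rigid image of $p$ in root mean square. Step 4 of the algorithm adds at most $C_\lambda\sigma$. Lemmas 3, 4 and 6 control the other three terms, and we obtain
$$(\mathbb E\operatorname{ATE}^2)^{1/2}\le(1+C\delta+C\lambda_0^{-c})\sqrt{\mathcal C}+C_\lambda\Delta\sigma\sqrt{\log n}+C_\lambda\sigma .$$
On $\mathcal X_\delta$ we have $\Delta\le C\delta$. In view of (2), it suffices to choose $\lambda_0$, then $\delta_1$, then $n_0$. For arbitrary headings, use $\Delta\le3$. ∎

The bound $\mathcal C$ comes from a linearized model and concerns unbiased estimators. We now show that it constrains every estimator in the actual model (1).

**Theorem 2.** *For every $\Lambda$ and $\varepsilon,\delta>0$ there are $\sigma_0,n_0$ such that, for $\sigma\le\sigma_0$ and $n\ge n_0$, every estimator satisfies*
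$$\sup_{x\in\mathcal X_\delta}\mathbb E\operatorname{ATE}^2\ge(1-\varepsilon)\,\mathcal C .$$

*Proof:* Fix a large $M$. Place a prior on $x_i=(e^{\mathbf i\theta_i},i+u_i)$ by setting
$$\theta_i=M\sigma g_i,\qquad u=M\sigma\sum_{k,c}g_{k,c}\phi_{k,c},$$
using the hat functions of the smallest dyadic square containing the grid. All real coefficients are independent with density $\cos^2(\pi g/2)$ on $[-1,1]$. Then $|\nabla u|\le CM\sigma$, so the prior is supported in $\mathcal X_\delta$ for small $\sigma$. Also $|u|\le CM\sigma\log n$.

*Alignment.* Let $\Pi$ project orthogonally away from the functions $i\mapsto ai+b$ with $a,b\in\mathbb C$. Rotate an estimate $\hat p$ so that its fitted coefficient $a$ is nonnegative. Its optimal aligning rotation is then within $C(M\sigma\log n+\operatorname{ATE})/n$ of $1$. Consequently, as $n\to\infty$,
$$N^{-1/2}\|\Pi\hat p-\Pi u\|\le(1+o(1))\operatorname{ATE}+o(\sigma).$$
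It thus suffices to bound the Bayes risk of each real coordinate $\ell_v(\xi)$ of $\Pi u$.

Let $\xi^v$ be the anchored field representing $\ell_v$ in the inner product $\langle A\cdot,A\cdot\rangle_\Omega$. Put $c_v=\ell_v(\xi^v)=\|A\xi^v\|_\Omega^2$. The projection $\Pi$ removes four dimensions and $\operatorname{Cov}(u^\circ)\preceq C\sigma^2NI$, so
$$\sigma^2N^{-1}\sum_vc_v=N^{-1}\mathbb E\|\Pi u^\circ\|^2\ge\mathcal C-C\sigma^2.\tag{10}$$

*Singular edges.* The map $\operatorname{Exp}$ is singular at $|\alpha|=2\pi$, so we separate large noise values. Take a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|\eta|\le1/2$ and vanishes for $|\eta|\ge1$. Label each edge *good* with probability $\chi(\eta_e)^2$, and reveal the labels. Edges are independently bad with probability at most $\pi_0=Ce^{-c/\sigma^2}$.

Modify $\xi^v$ on each connected cluster of bad edges, setting its angle to $0$ and its translation to its value at one vertex. Call the result $T$. The Cauchy–Schwarz inequality within clusters, the exponential tail of subcritical cluster sizes, and Korn's inequality give
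$$\mathbb E\|T-\xi^v\|^2\le C\pi_0(\|\theta^v\|^2+\|\nabla u^v\|^2)\le C\pi_0c_v.\tag{11}$$
Moving the poses along $T$ translates each bad cluster. The bad measurements therefore carry no information in this direction.

*Information.* A good measurement has a smooth density, proportional to a Gaussian times $\chi^2$ and a smooth Jacobian. With that measurement held fixed, moving along $T$ changes $\eta_e$ at the rate $-(I+O(|\eta_e|))w_e$. Here $w_e$ differs from $(AT)_e$ by $O(M\sigma)$ times the local angle and translation gradient of $T$. By (11), the expected Fisher information along $T$ is at most $(1+o(1))c_v/\sigma^2$ as $\sigma\to0$, uniformly in $n$.

After extension by reflection, multilevel splitting realizes $T$, up to a translation, as a direction in the coefficients $g$. Its expected prior information is at most $Cc_v/(M\sigma)^2$.

Given the labels, the van Trees inequality [15] bounds the Bayes risk below by $\ell_v(T)^2$ divided by the sum of these two informations. By (11), $\mathbb E\ell_v(T)\ge(1-C\sqrt{\pi_0})c_v$. Averaging with the Cauchy–Schwarz inequality gives a risk of at least $(1-CM^{-2}-o(1))\sigma^2c_v$. Sum over $v$ and use (10) and (2). ∎

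## VI. Comparison with Maximum Likelihood

The maximum likelihood objective of [1] is
$$\mathcal F(x)=\frac1{2\sigma^2}\sum_e\big|\operatorname{Log}(z_e^{-1}x_i^{-1}x_j)\big|^2_{\Omega_e}.$$
Let $\mu(p)$ be the average of $\nabla p$ over horizontal edges plus $\mathbf i$ times its average over vertical edges. Its modulus is invariant under rigid motions and measures the shear of the map. It vanishes on the square lattice.

**Theorem 3.** *Let the true poses be $x_i=(1,i)$, and let $\Sigma_e=\Sigma$. There is a real-analytic function $\beta(\Sigma)\in\mathbb C$ on the positive definite matrices with the following properties.*

*(a) For $\Sigma=\operatorname{diag}(a,b,b)$, with $D(k)=4-2\cos k_1-2\cos k_2$,*
$$|\beta|=\frac1{2\pi^2}\int_{[-\pi,\pi]^2}\frac{(1-\cos k_1)(1-\cos k_2)}{D(k)\,(1/b+D(k)/a)}\,dk>0 .$$
*In particular, $\beta(\Sigma)\neq0$ for almost every $\Sigma$.*

*(b) If $\beta(\Sigma)\ne0$, there are $c,C,\sigma_0$ such that the following holds for each fixed $\sigma\le\sigma_0$, with probability tending to one as $n\to\infty$. Every $\hat x$ with $\mathcal F(\hat x)\le\inf\mathcal F+c\sigma^2N$ satisfies*
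$$c\sigma^2n\le\operatorname{ATE}\le C\sigma^2n .$$
*Every global minimizer has $|\mu(\hat p)|=\sigma^2|\beta|+O(\sigma^3)$.*

The proof is in Appendix D. For $\Sigma=\operatorname{diag}(a,b,b)$, it also covers the chordal objective of [2] with matched weights.

Thus a better solver cannot remove the drift: an accurate map must have a measurably suboptimal cost. This is consistent with the experiments in [1], which measure error edge by edge. In root mean square over the edges, the minimizer is within $O(\sigma^2)$ of the efficient linear estimate, by (18) below.

## VII. Conclusion

On large planar grids at fixed small noise, the minimax squared trajectory error equals the Cramér–Rao bound up to a factor $1\pm\varepsilon$. The full benefit of a correlated noise model is therefore available at every large map size, although maximum likelihood generically fails to deliver it. Our results concern maps within a fixed per-edge tolerance of a nominal grid, and the constants have not been optimized for practical use. General graphs and the 3D case remain open.

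## Appendix A. Unbiased Estimates at Every Scale

Fix a layer, and index its rectangle corners by $c\in\{0,\dots,L\}^2\subset\mathbb C$. Let $y(c)$ be the true position of corner $c$, divided by $\lambda$. Then
$$|y(c)-y(c')-(c-c')|\le C\delta_0|c-c'|.$$
For a level-$k$ cell $\Gamma$, let $w_\Gamma\in\mathbb C^3$ list the differences of $y$ from its southwest corner to its other corners, divided by $B^k$. A *chord* of $\Gamma$ is a complex-linear function of $w_\Gamma$. It is *null* if it vanishes at $y^0(c)=c$. A null chord with bounded coefficients has true value $O(\delta_0)$.

### A. Decomposition of Hermitian forms

**Lemma 7.** *Consider a block of $B\times B$ cells of one level, with $B\ge5$. Every translation-invariant Hermitian form $F$ in their corner positions can be written as*
$$F=\sum_\Gamma w_\Gamma^*H_\Gamma w_\Gamma+\sum_\iota f_\iota\bar f'_\iota,\tag{12}$$
*where each $H_\Gamma$ is Hermitian and $f_\iota,f'_\iota$ are null chords of two different cells. If $F$ is the real or imaginary part of an entry of the block's own matrix $ww^*$, we may arrange that $\sum|H_\Gamma|^2\le CB^{-2}\log B$, with $C$ absolute.*

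*Proof:* Rescale the cells to unit size. The derivative of $w_\Gamma w_\Gamma^*$ at $y^0$ in a direction $u$ controls the symmetric gradient of $u$ on $\Gamma$. By Korn's inequality, after subtracting an infinitesimal rigid motion,
$$\|\nabla u\|^2\le C\sum_\Gamma|\mathrm D(w_\Gamma w_\Gamma^*)[u]|^2 .$$
The derivative of $F$ annihilates rigid motions. By duality, there are $H_\Gamma$ for which $G=F-\sum w_\Gamma^*H_\Gamma w_\Gamma$ has zero derivative at $y^0$. For entries of $ww^*$, the effective resistance bound on the grid gives $|\mathrm DF[u]|\le CB^{-1}\sqrt{\log B}\,\|\nabla u\|$. This gives the stated bound on the $H_\Gamma$.

The Hermitian form $G$ annihilates $y^0$ and the constants. It is therefore a sum of products $f\bar f'$ of linear functionals that do the same.

Any such functional supported on a side-connected family of cells is a sum of their null chords. Indeed, if all those chords vanish, then $y(c)=ac+b$ on each cell, and adjacent cells share $a$ and $b$.

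It remains to remove products of two null chords of the same cell $\Gamma$. The other cells are side-connected, and they contain every corner of $\Gamma$ that is not a corner of the block. So any null chord of $\Gamma$ not involving a block corner can be rewritten using the other cells.

For each block corner $c$, fix a null chord $f_c$ with coefficient $1$ on $y(c)$, and split off its multiples. The only same-cell terms left are $g_c|f_c|^2$. Comparing coefficients of $|y(c)|^2$ shows that $g_c$ is real. For entries of $ww^*$, it also gives $|g_c|\le C(B^{-2}+|H_\Gamma|)$. Absorb these four terms into the $H_\Gamma$. ∎

### B. Frames on the sides

Lemma 1 joins estimates by inserting $1=\bar qq$. A single heading is too noisy for this purpose at large scales. A long baseline $v$ is accurate, but dividing by $|v|^2$ would introduce bias. We use a polynomial substitute for that division.

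Assign vectors $a_s,b_s$ to every side $s$ of a cell. At level $0$, both equal the heading at the lower or left endpoint of $s$. At level $k+1$, let $s^\circ$ and $s^\bullet$ be the second and third level-$k$ sides within $s$. Let $v_s$ be the difference of $y$ along $s^\bullet$, normalized to equal $1$ at $y^0$. For a small constant $\kappa$, set
$$a_s=(v_s,\ \kappa a_{s^\circ}),\qquad b_s=\big(v_s,\ \kappa^{-1}(1-|v_s|^2)\,b_{s^\circ}\big).\tag{13}$$
By induction, $a_s^*b_s=1$ exactly. Also $|a_s|,|b_s|\le2$ when $\kappa\le1/4$ and $\delta_0\ll\kappa$. Matrix norms below are Frobenius norms.

**Lemma 8.** *For suitable $B,\kappa,\delta_0$ and small $\sigma$, each level-$k$ cell has unbiased estimates, from its own edges, of*
$$ww^*,\qquad wa_s^*,\qquad b_sw^*,\qquad b_sa_{s'}^*\quad(s\ne s'),$$
*where $s,s'$ are its sides. Their errors are at most $C_\lambda\sigma\rho^k$.*

*Proof:* Level $0$ follows from Lemma 1. Suppose that at level $k$ the first matrix has error at most $\epsilon\le1$ and the others have error at most $\tau\le1$. We construct the estimates for a block of level $k+1$.

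Consider a path of distinct subcells crossing the sides $s_1,\dots,s_j$. Let $f$ be a chord of the first subcell, or the vector $b_s$ of another of its sides. Let $f'$ be a chord or a vector $a_s$ of the last, in the same way. Then
$$ff'^*=(fa_{s_1}^*)(b_{s_1}a_{s_2}^*)\cdots(b_{s_j}f'^*).\tag{14}$$
The factors have independent estimates. Their product is unbiased, with error at most $C_B\tau$. If $f$ and $f'$ are null chords, both end factors have mean $O(\delta_0)$. Telescoping the product then improves the error to $C_B(\delta_0+\tau)\tau$.

Estimate the terms of (12) in this way. Every product of corner differences within the block gets error at most $C_B\epsilon+C_B(\delta_0+\tau)\tau$. For $ww^*$, the first sum in (12) has independent terms with small coefficients, so the new error satisfies
$$\epsilon'\le C_mB^{-1}\sqrt{\log B}\,\epsilon+C_B(\delta_0+\tau)\tau .$$

By (13), the other three matrices consist of blocks of three kinds.

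- Products of corner differences were just treated.
- A corner difference times $\kappa a_{s^\circ}^*$ has error $C_B\kappa\tau$, by (14).
- The remaining blocks are $\kappa^{-1}(1-|v_s|^2)\,b_{s^\circ}f'^*$, where $f'$ is $w$, $v_{s'}$ or $\kappa a_{s'^\circ}$.

For the third kind, estimate $1-|v_s|^2$ from the subcell adjacent to $s^\bullet$. The other subcells are side-connected and contain the block corners, $s^\circ$, $s'^\circ$ and $s'^\bullet$. Through (14), they give an independent estimate of $b_{s^\circ}f'^*$. The product has error at most $C_B\kappa^{-1}(\epsilon+\delta_0\tau)$. Altogether,
$$\tau'\le C_B\kappa^{-1}\epsilon+C_B(\kappa+\delta_0/\kappa+\tau)\tau .$$

Choose $B$ with $C_mB^{-1}\sqrt{\log B}\le\rho/2$, and then $\kappa$ with $C_B\kappa\le\rho/4$. Put $M=2C_B/(\kappa\rho)$. For sufficiently small $\delta_0$ and $E$, the bounds $\epsilon\le E$ and $\tau\le ME$ imply $\epsilon'\le\rho E$ and $\tau'\le\rho ME$. ∎

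## Appendix B. Proof of Lemma 2

**Descent.** Fix a side shared by two level-$K$ cells, and let $v_*$ be the difference of $y$ along it, normalized to equal $1$ at $y^0$. Let $f$ be a chord of a level-$k$ cell $\Gamma_k$, with ancestors $\Gamma_k\subset\dots\subset\Gamma_{K+1}$. At level $0$, Lemma 1 also allows $f$ to be the hub heading or the vector from a corner to the hub.

For $k\le l\le K$, choose a side $s_l$ of $\Gamma_l$ interior to $\Gamma_{l+1}$. For $l>k$, require that $\Gamma_{l-1}$ is not the subcell adjacent to $s_l^\circ$. This is possible because $\Gamma_l$ has at least two interior sides. Make the choice depend only on $\Gamma_{l-1}$.

The vector $b_s'=(0,\kappa^{-1}b_{s^\circ})$ also satisfies $a_s^*b_s'=1$. Hence
$$v_*\bar f=(v_*a_{s_K}^*)(b'_{s_K}a^*_{s_{K-1}})\cdots(b'_{s_{k+1}}a_{s_k}^*)(b_{s_k}\bar f).\tag{15}$$
Estimate the factor ending in $a_{s_l}^*$ by (14), using level-$l$ cells of $\Gamma_{l+1}\setminus\Gamma_l$. Estimate the last factor within $\Gamma_k$, and merge it with its neighbor.

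These estimates are independent, and the level-$l$ factor has error at most $C_\lambda\sigma\rho^l$. Any product of consecutive means is bounded, because its interior terms cancel. Expanding the product therefore shows that all partial products are bounded in $L^m$. It also shows that $f\bar v_*$ is estimated with error at most $C_\lambda\sigma\rho^k$.

**Headings.** Take $f=q_t$ and write the estimate as $q_t\bar v_*(1+X_t)$. Expand each factor as its mean plus its error. Let $X_{t,l}$ collect the terms whose highest error factor has level $l$. This gives (a).

Let $\zeta_{t,l}$ be the term whose only error factor has level $l$. Its dependence on $q_t$ cancels, so it depends on $t$ only through $\Gamma_{\max(l-1,0)}$.

Group the other terms by their two highest error levels $l>k$. Each group is a product of a centered factor from $\Gamma_{l+1}\setminus\Gamma_l$ and a centered factor from $\Gamma_{k+1}\subset\Gamma_l$. Split the hubs into $B^2$ classes according to the position of $\Gamma_l$ in its parent. Within a class, terms belonging to different level-$(k+1)$ cells are uncorrelated. The group is thus $C_\lambda\sigma^2\rho^{l+k}B^k$-white. Summing over $l>k$ gives (b).

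**Positions.** Let $I_k$ denote interpolation from the level-$k$ corners, and write
$$y-y(0)=(I_Ky-y(0))+\sum_{k<K}(I_ky-I_{k+1}y).$$
Each nodal value of the level-$k$ term is $B^k$ times a bounded combination of level-$k$ chords. After multiplication by $\bar v_*$, (15) estimates it with error $C_\lambda\sigma B^{k/8}$. The resulting increment between corners $c,c'$ has error at most
$$C_\lambda\sigma\sum_kB^{k/8}\min(1,|c-c'|B^{-k})\le C_\lambda\sigma|c-c'|^{1/8}.$$
Rescaling by $\lambda$ and adding the corner-to-hub estimates gives (c), up to the factor $\bar v_*$.

**Normalization.** Carry out the construction with moment order $2m$. Let $U$ be the estimated vector from the first to the last hub of the bottom row, divided by $\lambda(L-1)$. It estimates a positive multiple of $\bar v_*$. Multiply all the estimates by
$$\bar U\big/\big(|U|\,[|v_*|^2]^{1/2}\big),$$
extended from a neighborhood of $(1,1)$ as a bounded Lipschitz function of its two arguments.

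This factor equals $(1+\zeta_*)/\bar v_*$ with $\|\zeta_*\|_{2m}\le C_\lambda\sigma\rho^K$, so (c) is preserved. Add $\zeta_*(1+X_t)$ to $X_{t,K}$, and add $\zeta_*$ to $\zeta_{t,K}$. The new remainder $\zeta_*X$ is $C_\lambda\sigma^2(\rho^2B)^K$-white, by (9) and Hölder's inequality. ∎

## Appendix C. Proof of Lemma 3

**A left inverse.** Norm anchored fields by $\|\theta\|_{\ell^p}+\|\nabla u\|_{\ell^p}$, for $4/3\le p\le4$. On each triangle, $\operatorname{sym}\nabla u$ is a fixed local linear function of $A\xi$. Apply the Korn representation, followed by a $W^{1,p}$-stable projection onto piecewise linear functions [16]. This recovers $u$ up to an infinitesimal rigid motion. The angles are local linear functions of $\nabla u$ and $A\xi$. After anchoring, we have a left inverse of $A$ that is bounded uniformly in $n$ and $p$.

Let $A'$ consist of the rows of $A$ on $\mathcal G'$. For an extended field, each deleted row vanishes whenever the rows of $A'$ in a bounded neighborhood vanish, since the field is then rigid there. Hence $A\xi=\mathcal EA'\xi$ for a bounded local operator $\mathcal E$ that is the identity on $\mathcal G'$. So $A'$ has a bounded left inverse. Since $\tilde A=A'+O(\delta)$, a Neumann series gives a bounded left inverse $\tilde L$ of $\tilde A$. None of these bounds depends on $\lambda$.

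**Higher integrability.** We use the perturbation argument of Meyers [17]. Put
$$J=\tilde A\tilde L,\qquad\mathcal T=J^*\Omega J+(I-J)^*(I-J).$$
The normal equations give $\mathcal S=\tilde L\mathcal T^{-1}J^*\Omega$. We have $\mathcal T\succeq I/2$, and $\mathcal T$ is bounded on $\ell^{4/3}$ and $\ell^4$. For small $c$, the operator $I-c\mathcal T$ is a strict contraction on $\ell^2$. By Riesz–Thorin interpolation, it is also one on $\ell^p$ for $p$ near $2$. Thus the map sending $y$ to the position gradient of $\mathcal Sy$ has an adjoint bounded on $\ell^{2r}$, for some $r>1$.

Averaging over discretized straight paths to all other vertices writes coordinate $v$ of an anchored field as $\langle b_v,\nabla u\rangle$, with $|b_v(e)|\le C/(1+\operatorname{dist}(v,e))$. Hence $N^{-1}\sum_v|b_v(e)|^2\le CN^{-1}\log n$. The vector $a_v$ is the image of $b_v$ under the adjoint above, so its Hilbert-space-valued extension gives (6).

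The same argument applies to the full-grid least squares operator $\mathcal S^0$ of $A$ and its weights $W^0$.

**Efficiency.** On anchored fields, $\|\tilde A\xi\|_\Omega=(1+O(\delta))\|A'\xi\|_\Omega$. We may therefore replace $\tilde A$ by $A'$, at the cost of a factor $1+C\delta$ in covariance. By the Gauss–Markov theorem, least squares for $A'$ is at least as accurate as the unbiased estimator $\mathcal S^0\mathcal E$.

The error of that estimator is $\xi^\circ+\mathcal S^0(\mathcal E\eta-\eta)$. The field $\mathcal E\eta-\eta$ is $C\sigma$-white and is supported on deleted edges. Its mean squared contribution is at most
$$C\sigma^2\sum_{e\notin\mathcal G'}W^0(e)\le C\sigma^2\lambda^{-(1-1/r)}\log n .$$
Replacing $u_i$ by $u_{i'}$ costs $O(\sigma)$ in root mean square. Together with (2), this proves (7). ∎

## Appendix D. Proof of Theorem 3

### A. Comparison with the linear estimate

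For a configuration $(e^{\mathbf i\theta_i},i+u_i)$, put $\mathsf y_e=(\theta_i,\theta_j,\nabla u_e,\eta_e)$ and $s_e=e^{-\mathbf i\theta_i}\nabla p_e-d_e$. The residual is
$$\mathbf r_e=\big(\varphi,\ e^{-\mathbf i\alpha}V(\varphi)^{-1}(s_e-V(\alpha)\nu)\big),$$
where $\varphi$ is $\nabla\theta-\alpha$ reduced to $(-\pi,\pi]$. Its linear part is $A\xi-\eta$.

Suppose $H$ is smooth near $0$ and satisfies $|H(\mathsf y)|\le C|\mathsf y|$ everywhere, as $\mathbf r_e$ does. Let $H_1,H_2$ be its linear and quadratic Taylor terms. Treating small and large arguments separately gives
$$|H(\mathsf y+\mathsf d)-H_1(\mathsf y+\mathsf d)-H_2(\mathsf y)|\le C\big(|\mathsf y|^3+|\mathsf y||\mathsf d|+\min(|\mathsf d|,|\mathsf d|^2)\big).\tag{16}$$

Let $x^\circ$ be the configuration defined by $\xi^\circ$. By Korn's inequality, $\mathsf y^\circ$ is a bounded linear image of $\eta$. Gaussian concentration for the $\ell^4$ norm gives $\sum|\mathsf y_e^\circ|^4\le C\sigma^4N$ with probability tending to one. We work on this event.

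Suppose $\mathcal F(\hat x)\le\inf\mathcal F+c_1\sigma^2N$, with $c_1\le1$. Write $\psi=\hat\theta-\theta^\circ\in(-\pi,\pi]$. Rotate $\hat x$ so that $1$ is the unit constant nearest to $e^{\mathbf i\psi}$ in $\ell^2$. Put $\mathsf d=\hat{\mathsf y}-\mathsf y^\circ$ and $\mathsf b=\mathbf r(\hat x)-\mathbf r(x^\circ)$.

Since $x_i^{-1}x_j=z_e\operatorname{Exp}\mathbf r_e$, we have
$$|\nabla e^{\mathbf i\psi}|+|\hat s-s^\circ|\le C(|\mathsf b|+|\mathsf y^\circ|^2).$$
Moreover,
$$\nabla(\hat p-u^\circ)=e^{\mathbf i\psi_i}d+(e^{\mathbf i\psi_i}-1)\nabla u^\circ+e^{\mathbf i\hat\theta_i}(\hat s-s^\circ).$$
Apply geometric rigidity to the interpolant of $\hat p-u^\circ$. The middle term is at most $t|\psi_i|+Ct^{-1}|\mathsf y^\circ|^2$, and its first part can be absorbed for small $t$. This yields
$$\|\mathsf d\|\le C(\|\mathsf b\|+\sigma^2n).\tag{17}$$

Let $R$ be the nonlinear part of $\mathbf r$. The linear residual $A\xi^\circ-\eta$ is $\Omega$-orthogonal to the range of $A$. Comparing the costs of $\hat x$ and $x^\circ$ therefore gives
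$$\|\mathsf b\|_\Omega^2\le2\sigma^4N-2\langle R(\mathsf y^\circ),\mathsf b\rangle_\Omega-2\langle A\xi^\circ-\eta,\ R(\hat{\mathsf y})-R(\mathsf y^\circ)\rangle_\Omega .$$
Here $\|R(\mathsf y^\circ)\|\le C\sigma^2n$. By (16) and Young's inequality, the last term is at most
$$C\sum_e\big(|\mathsf y^\circ|^4+|\mathsf y^\circ|^2|\mathsf d|+|\mathsf y^\circ||\mathsf d|^{3/2}\big)\le t\|\mathsf d\|^2+C_t\sigma^4N .$$
Taking $t$ small and using (17), we conclude that
$$\|\hat{\mathsf y}-\mathsf y^\circ\|\le C\sigma^2n.\tag{18}$$

### B. The shear

Let $f_e$ be the translation part of $\Omega\mathbf r_e$. The gradient of $\frac12|\mathbf r_e|_\Omega^2$ with respect to $\nabla p_e$ is
$$G_e=e^{\mathbf i(\theta_i+\alpha)}\,\overline{V(\varphi)}^{\,-1}f_e .$$
An affine change of positions can add any constant to $\nabla p$ on all edges of one direction $d$. Along this family, $\sigma^2\mathcal F$ is quadratic with Hessian at most $CN$. Near-minimality therefore gives $|\operatorname{avg}_dG(\hat{\mathsf y})|\le C\sqrt{c_1}\sigma^2$. By (16) and (18),
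$$\operatorname{avg}_d\big(G_1(\hat{\mathsf y})+G_2(\mathsf y^\circ)\big)=O(\sigma^3+\sqrt{c_1}\sigma^2).$$

In terms of the blocks of $\Omega$,
$$G_1=\Omega_{tt}(\nabla u-\mathbf i\theta_id-\nu)+\Omega_{tr}(\nabla\theta-\alpha).$$
The noise averages tend to zero. So does the average of $\nabla\hat\theta$, which is a boundary sum. Apply $\Omega_{tt}^{-1}$, multiply by $d$, and add over $d\in\{1,\mathbf i\}$. The terms in $\hat\theta_i$ cancel up to a boundary sum, since $1+\mathbf i^2=0$. Thus
$$\mu(\hat p)=-\sum_dd\;\Omega_{tt}^{-1}\operatorname{avg}_dG_2(\mathsf y^\circ)+O(\sigma^3+\sqrt{c_1}\sigma^2)+o(1).\tag{19}$$

The main term is a Gaussian quadratic form of variance $O(\sigma^4/N)$. To find its mean, compare the map $\eta\mapsto(\theta^\circ,\nabla u^\circ)$ with its analogue on the discrete torus. Both maps are bounded. They agree on $A\xi$ for anchored $\xi$ supported away from the boundary, and on vectors $\Omega$-orthogonal to the ranges of both versions of $A$. Their difference thus has rank $O(n)$, and the two means differ by $O(\sigma^2/n)$.

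On the torus the map is a bounded Fourier multiplier, continuous away from frequency zero. The mean therefore converges to a Fourier integral, which we call $\sigma^2\beta(\Sigma)$. A Neumann series in $\Omega$, uniform in the frequency, shows that $\beta$ is real-analytic.

### C. Evaluation

Let $\Sigma=\operatorname{diag}(a,b,b)$. Then
$$bG=|V(\varphi)|^{-2}\big(\nabla p-e^{\mathbf i\theta_i}(d+V(\alpha)\nu)\big),\qquad bG_2=\tfrac12\theta_i^2d-\mathbf i\theta_i\nu-\tfrac{\mathbf i}2\alpha\nu .$$
Normalize $\sigma=1$. It follows that $\beta=\mathbf i\,\mathbb E[\theta^\circ(\nu_1+\mathbf i\nu_2)]$ in the torus limit, where $\nu_1,\nu_2$ belong to the horizontal and vertical edges leaving the vertex.

Let $D_1,D_2$ be the Fourier symbols of the forward differences, so that $D=|D_1|^2+|D_2|^2$. Eliminating $u$ from the linear problem leaves
$$\frac{|D_1\theta+D_2\nu_{1x}-D_1\nu_{2x}|^2+|D_2\theta+D_2\nu_{1y}-D_1\nu_{2y}|^2}{bD}+\frac1a\sum_{l=1,2}|D_l\theta-\alpha_l|^2 .$$
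Write $\langle f\rangle$ for the frequency average of $f/(D(1/b+D/a))$. Minimizing in $\theta$ gives
$$\mathbb E\theta^\circ\nu_1=-\gamma-\mathbf i\langle|D_2|^2\rangle,\qquad\mathbb E\theta^\circ\nu_2=\langle|D_1|^2\rangle+\mathbf i\gamma,\qquad\gamma=\langle\operatorname{Re}\bar D_1D_2\rangle .$$
By symmetry, $\beta=-2\mathbf i\gamma$. Finally,
$$\operatorname{Re}\bar D_1D_2=(1-\cos k_1)(1-\cos k_2)+\sin k_1\sin k_2,$$
and the odd term averages to zero. This proves (a).

### D. Trajectory error

By (2), $\|u^\circ\|/n=o(n)$ in probability. Also $\mu(u^\circ)\to0$, since $\nabla u^\circ$ is $C\sigma$-white. Poincaré's inequality and (18) give $\operatorname{ATE}\le C\sigma^2n$. They also show that the optimal alignment $g$ rotates by $O(\sigma^2)$.

Put $\omega_i=\hat p_i-g(i)-u_i^\circ$. Then $\|\nabla\omega\|\le C\sigma^2n$ and $\mu(\omega)=\mu(\hat p)+o(1)$. Summation by parts against a cutoff with a boundary layer of width $tn$ gives
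$$|\mu(\omega)|\le C\sqrt t\,\frac{\|\nabla\omega\|}n+\frac{C\|\omega\|}{\sqrt t\,n^2}.$$
For small $c_1$ and $\sigma$, (19) makes the left side at least $|\beta|\sigma^2/2$. A small constant $t$ then gives $\|\omega\|\ge c\sigma^2n^2$, and hence $\operatorname{ATE}\ge c\sigma^2n$. Taking $c_1=0$ in (19) gives the shear of the global minimizers.

For the chordal objective, use $\mathbf r_e=(2\sin(\varphi/2),\,s_e-V(\alpha)\nu)$ instead. Its linear part, the pointwise bound preceding (17), and the terms $G_1,G_2$ for $\Sigma=\operatorname{diag}(a,b,b)$ are unchanged. The same proof therefore applies. ∎
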